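# Dimension-Free Generalization of Wasserstein Distributionally Robust Optimization for Identifiable Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wasserstein distributionally robust optimization from $N$ samples over a union of $K$ compact convex sets, such as a mixed-integer set. For general losses, the known out-of-sample guarantees depend on the dimension of the scenarios or on the complexity of the feasible set. We give conditions under which the robust solution needs neither. The scenarios are bounded. The loss is convex on each piece, and Lipschitz and semiconvex in the scenario. The sample is *identifying*: if the difference of the losses of two decisions in a piece has small slope at most data points, then it is nearly constant.

For a transport cost of order $p>1$, a radius of order $(\log(KN/\delta)/N)^{\min\{1/2,\,1-1/p\}}$ then gives an excess risk of the same order, with probability $1-\delta$. This holds for the exact model and for its entropic smoothing with small parameters. For the exact model with a loss that is not flat at the data, the optimal value also bounds the true risk. We show that the exponent is optimal under these assumptions, and that order one has no such guarantee. On the same instances, empirical risk minimization and all robust models that only reweight the data have constant excess risk.

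## 1 Introduction: certificates, performance, and dimension

### 1.1 Context

We study the problem
$$\min_{x\in\mathcal X}\ L(x):=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],$$
where $\mathcal X\subset\mathbb R^n$ and the law $\mathbb P$ on $\Xi\subset\mathbb R^d$ is known only through an i.i.d. sample $S=(\xi_1,\dots,\xi_N)$. Let $\widehat{\mathbb P}$ be the empirical law. Empirical risk minimization (ERM) minimizes $\widehat L(x):=\mathbb E_{\widehat{\mathbb P}}[f(x,\xi)]$. Wasserstein distributionally robust optimization (WDRO) minimizes the largest expected loss over all laws $\mathbb Q$ with optimal transport cost $W_c(\mathbb Q,\widehat{\mathbb P})\le\varrho$. We take $c(\xi,\zeta)=\|\xi-\zeta\|^p$ with the Euclidean norm, write $\varrho=r^p$, and call $r$ the radius.

Villuendas, Besançon and Malick (2026) propose a Frank–Wolfe method for an entropic smoothing of WDRO under constraints. In their experiments, the robust solution has a safer optimal value and a lower test loss than the ERM solution. They prove a bound of order $\sqrt{\log|\mathcal X|/N}$ for ERM on finite sets. They leave open whether a similar bound holds on mixed-integer sets, and which properties of the feasible set govern the benefit of robustness.

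Existing guarantees say little about this benefit. Mohajerin Esfahani and Kuhn (2018) choose the ball large enough to contain $\mathbb P$, which requires a radius of order $N^{-1/d}$. Gao (2023), Azizian et al. (2023b) and Le and Malick (2025) remove this dependence on $d$. Their bounds hold for all decisions simultaneously, so they contain a complexity term, typically of order $\sqrt n$. When that term is small, ERM also generalizes. Sharper results use special structure, such as affine decision rules (Wu et al., 2022) or kernel ambiguity sets (Zeng and Lam, 2022). For regular problems in fixed dimension, robustness without side information gives no first-order asymptotic gain over ERM (Lam and Wang, 2026).

In high dimension there is room for a large gain. With convex Lipschitz losses, ERM may need a sample size linear in $n$ (Feldman, 2016; Carmon et al., 2024; Burla and Livni, 2026), while a quadratic penalty gives the rate $N^{-1/2}$ in any dimension (Shalev-Shwartz et al., 2009). See Cheng et al. (2026) for dimension-dependent bounds with integer variables. We ask whether WDRO itself, with no added penalty, performs well and certifies its solution when uniform convergence fails.

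### 1.2 Contributions and outline

We answer this question for losses that are convex on each of $K$ convex pieces of $\mathcal X$, and Lipschitz and semiconvex on a bounded scenario set. The complexity term is replaced by a length $R$, which measures how well slopes in the scenario distinguish decisions (Definition 1). Set
$$q:=\max\{2,\ p/(p-1)\}.$$

- **Upper bound.** For $p>1$, a radius of order $(R+\operatorname{diam}\Xi)(\log(KN/\delta)/N)^{1/q}$ gives an excess risk proportional to the radius. This covers the exact model and the smoothed model with small parameters. For the exact model and a non-flat loss, the optimal value bounds the true risk, also under distribution shift (Theorem 1, Corollary 1).
- **Mixed-integer sets.** The feasible set enters only through $\log K$ and the constants of the loss. For $p\ge2$ and identifying samples, the finite-set bound therefore extends to WDRO on mixed-integer sets, up to a logarithm of $N$, with any number of continuous variables.
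- **Lower bound.** For the exact model, the scale $\min\{1,RN^{-1/q}\}$ is necessary, both for the radius of a valid certificate and for the excess risk. For $p=1$, or without identification, no vanishing radius works. On the same instances, ERM and every model that only reweights the data have constant excess risk (Theorem 2).

To our knowledge, this is the first guarantee for WDRO that does not need uniform convergence or a ball containing $\mathbb P$.

We use the route from curvature to stability to generalization of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2009). The closest result on curvature is by Blanchet et al. (2022), who prove strong convexity of transport-robust objectives for affine decision rules. In our setting the objective need not be strongly convex: for a linear loss it is $\widehat L(x)+r\|x\|$. Its approximation by a gradient penalty (Gao et al., 2024) is also too coarse. For $p=2$ the remainder has order $r^2$, whereas we must resolve the objective to order $r^3$. We instead obtain curvature by moving the worst-case scenarios in two opposite directions, and we compare only solutions that share a dual multiplier.

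Section 2 gives the assumptions and the curvature estimate. Section 3 proves the upper bound and Section 4 the lower bound. Two appendices contain the hard losses and a concentration lemma.

## 2 Distributionally robust framework

In Sections 2 and 3, $p>1$ and $C$ denotes constants that depend only on $p$. We write $f_x:=f(x,\cdot)$ and $\operatorname{osc}(h):=\max_\Xi h-\min_\Xi h$. Closed balls are denoted by $\mathbb B$. All data points lie in $\operatorname{supp}\mathbb P$.

For a continuous function $u$ on $\Xi$ and $\lambda\ge0$, let
$$\varphi(u,\lambda,\xi):=\begin{cases}\max_{\zeta\in\Xi}\{u(\zeta)-\lambda c(\xi,\zeta)\}&\text{if }\varepsilon=0,\\[2pt] \varepsilon\log\mathbb E_{\zeta\sim\nu_\xi}\big[e^{(u(\zeta)-\lambda c(\xi,\zeta))/\varepsilon}\big]&\text{if }\varepsilon>0,\end{cases}$$
where $\nu_\xi$ is $\mathcal N(\xi,\sigma^2I)$ conditioned on $\Xi$. Set
$$\widehat F(u,\lambda):=\lambda\varrho+\mathbb E_{\widehat{\mathbb P}}[\varphi(u,\lambda,\xi)],\qquad \widehat V(x):=\inf_{\lambda\ge0}\widehat F(f_x,\lambda),\qquad \widehat V^\star:=\inf_{\mathcal X}\widehat V.$$
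For $\varepsilon=0$, $\widehat V$ is the WDRO objective, by duality (Blanchet and Murthy, 2019). For $\varepsilon>0$, it is the smoothed objective (Wang et al., 2021; Azizian et al., 2023a). Replacing $\widehat{\mathbb P}$ by $\mathbb P$ defines $F$ and the true robust risk $V$.

### 2.1 Assumptions and examples

**Assumption 1** (On the sets). The set $\Xi$ is compact, with diameter at most $\Delta$. The set $\mathcal X$ is a union of $K$ compact convex sets, called pieces.

**Assumption 2** (On the loss). The function $f$ is continuous, and:

1. For every $\xi\in\Xi$, $f(\cdot,\xi)$ is convex on each piece.
2. For every $x\in\mathcal X$, $f_x$ is $M$-Lipschitz on $\Xi$, with $M>0$.
3. There are a subspace $H\subseteq\mathbb R^d$ and $\beta\ge0$ such that every $f_x+\frac\beta2\|\cdot\|^2$ is convex on each segment of $\Xi$ parallel to $H$.

**Assumption 3** (On the parameters). We have $0<r\le\Delta$ and $\beta r\le M$. If $\varepsilon>0$, then $\Xi$ has positive volume, $\sigma\le r$, $\varepsilon\le M\sigma^2/r$, and $\mathbb E_{\nu_\xi}[c(\xi,\cdot)]\le\varrho/2$ for all $\xi\in\operatorname{supp}\mathbb P$.

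The last requirement plays the role of the condition $\varrho>m_c$ of Villuendas et al. (2026).

**Definition 1** (Slope and identification). Let $h$ be continuous on $\Xi$ and suppose $\mathbb B(\xi,17r)\subseteq\Xi$. The *slope* $s_\xi(h)$ is the largest $a\ge0$ for which some unit vector $v\in H$ satisfies
$$h(\zeta+tv)-h(\zeta)\ge at\qquad\text{whenever } t\ge0 \text{ and } \zeta,\ \zeta+tv\in\mathbb B(\xi,17r).$$
If there is no such $a$, or if the ball is not contained in $\Xi$, the slope is $0$. Let $\widehat s(h)$ be the $\lceil N/2\rceil$-th largest of the numbers $s_{\xi_k}(h)$. For $R,\alpha\ge0$, the sample is *$(R,\alpha)$-identifying* if
$$\operatorname{osc}(f_x-f_y)\le R\,\widehat s(f_x-f_y)+\alpha\qquad\text{for all } x,y \text{ in a common piece.}$$

The definition uses no norm on decisions and places no bound on their entropy. In the examples below, we suppose that $\mathbb B(\xi_k,17r)\subseteq\Xi$ for at least half of the data points. We let $G$ be a Lipschitz constant of $f(\cdot,\xi)$ on each piece, so that $\operatorname{osc}(f_x-f_y)\le2G\|x-y\|$. In all four examples, $\alpha=0$.

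**Example 1** (Two-stage programs). Let $\xi=(w,\theta)$ and $f(x,\xi)=\langle w,x\rangle+g(x,\theta)$, with an uncertain first-stage cost $w$ and a convex, possibly nonsmooth, recourse cost $g$. Take for $H$ the space of the variable $w$. Then $\beta=0$ and the slope of $f_x-f_y$ is $\|x-y\|$. Hence $R=2G$.

**Example 2** (Traffic Assignment). Let $\xi=(t,\theta_1,\theta_2)$ range over a compact convex set of positive parameters, and
$$f(x,\xi)=\sum_a t_a\int_0^{x_a}\big(1+\theta_1(z/\mathrm{cap}_a)^{\theta_2}\big)\,dz.$$
Take for $H$ the space of free-flow times $t$, so that $\beta=0$. The integrand is at least $1$, so $f_x-f_y$ grows at rate at least $\|x-y\|$ in the direction $(x-y)/\|x-y\|$. Hence $R=2G$.

**Example 3** (Quadratic Minimum Spanning Tree). For any loss affine in $\xi$, take $H=\mathbb R^d$. The slope of $f_x-f_y$ is the norm of its gradient, so $R=\Delta$. This covers $f(x,\xi)=x^\top\xi x$ when the matrices in $\Xi$ have positive semidefinite symmetric part.

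**Example 4** (Smooth losses). Take $H=\mathbb R^d$. Suppose that $\|\nabla(f_x-f_y)\|\ge\kappa\|x-y\|$ at the data points and $\|\nabla^2(f_x-f_y)\|\le\kappa'\|x-y\|$ on $\Xi$. If $34r\kappa'\le\kappa$, then $R=4G/\kappa$.

### 2.2 Curvature of the robust objective

Assumptions 1–3 are in force until the end of Section 3. The Gibbs variational formula gives
$$\varphi(u,\lambda,\xi)=\max_{\pi\in\mathrm{Prob}(\Xi)}\big\{\mathbb E_\pi[u-\lambda c(\xi,\cdot)]-\varepsilon\,\mathrm{KL}(\pi\|\nu_\xi)\big\},\tag{1}$$
with no entropy term when $\varepsilon=0$. Thus $\varphi$ is convex and nondecreasing in $u$, and commutes with adding constants to $u$. In particular,
$$\operatorname{osc}\big(\varphi(u,\lambda,\cdot)-\varphi(u',\lambda,\cdot)\big)\le\operatorname{osc}(u-u').\tag{2}$$
Let $\lambda\le\lambda'$, let $\pi_k$ attain (1) at $(u,\lambda',\xi_k)$, and set $\bar c:=\frac1N\sum_k\mathbb E_{\pi_k}[c(\xi_k,\cdot)]\ge0$. Testing (1) at $\lambda$ with the same measures gives
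$$\widehat F(u,\lambda')\le\widehat F(u,\lambda)+(\lambda'-\lambda)(\varrho-\bar c).\tag{3}$$

The next lemma is a variant of the multiplier bound of Villuendas et al. (2026).

**Lemma 1** (Basic bounds). For every $x$, we have $\widehat L(x)-Mr\le\widehat V(x)\le\widehat L(x)+2Mr$. Optimal multipliers for $\widehat V(x)$ and $V(x)$ exist and are at most $\lambda_{\max}:=6Mr/\varrho$. For $\lambda\le\lambda_{\max}$, the values of $\varphi(f_x,\lambda,\cdot)$ on $\operatorname{supp}\mathbb P$ lie in an interval of length $B:=5M\Delta$.

*Proof.* Testing (1) with $\nu_\xi$, or with $\delta_\xi$ if $\varepsilon=0$, gives $\varphi(f_x,\lambda,\xi)\ge f_x(\xi)-Mr-\lambda\varrho/2$. Hence $\widehat F(f_x,\lambda)\ge\widehat L(x)-Mr+\lambda\varrho/2$. For $\lambda=Mr/\varrho$, we have $Mt-\lambda t^p\le Mr$ for all $t\ge0$, so $\widehat V(x)\le\widehat L(x)+2Mr$. These two bounds, which also hold under $\mathbb P$, give the claim on multipliers. Finally, $\min f_x-4Mr\le\varphi\le\max f_x$ when $\lambda\le\lambda_{\max}$. ∎

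The following estimate is the source of all curvature.

**Lemma 2** (Curvature at one data point). Let $x,y\in\mathcal X$, $u:=(f_x+f_y)/2$ and $\lambda\le7Mr/\varrho$. Suppose that (1) is attained at $(u,\lambda,\xi)$ by a measure $\pi$ with $\mathbb E_\pi[c(\xi,\cdot)]\le8\varrho$. Then
$$J:=\frac{\varphi(f_x,\lambda,\xi)+\varphi(f_y,\lambda,\xi)}2-\varphi(u,\lambda,\xi)\ \ge\ \frac{Mr}{C}\left(\frac{s_\xi(f_x-f_y)}{M}\right)^q.$$

*Proof.* Let $h:=(f_x-f_y)/2$ and $a:=s_\xi(h)\le M$. Since $J\ge0$, we may suppose $a>0$. Let $v$ be the corresponding direction. By Markov's inequality, the ball $\mathbb B':=\mathbb B(\xi,16r)$ has $\pi(\mathbb B')\ge1/2$. Set
$$\psi(\zeta):=u(\zeta)-\lambda c(\xi,\zeta)-\frac{\varepsilon}{2\sigma^2}\|\zeta-\xi\|^2.$$

Let $\|w\|\le16r$ and $0\le t\le r$, and consider $\frac12(\|w+tv\|^p+\|w-tv\|^p)-\|w\|^p$. For $p\le2$, concavity bounds it by $(\|w\|^2+t^2)^{p/2}-\|w\|^p\le t^p$. For $p\ge2$, Taylor's formula bounds it by $p^2(17r)^{p-2}t^2$. Since $\beta\le M/r$, $\varepsilon/\sigma^2\le M/r$ and $\min\{p,2\}=q/(q-1)$, there is $C_1\ge4$, depending only on $p$, such that
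$$\frac{\psi(\zeta+tv)+\psi(\zeta-tv)}2\ge\psi(\zeta)-\chi(t),\qquad\chi(t):=C_1Mr\,(t/r)^{q/(q-1)},\tag{4}$$
for all $\zeta\in\mathbb B'$ and $0\le t\le r$. Let $t_0:=r\,(a/(4C_1M))^{q-1}\le r$. Then
$$\chi_0:=\chi(t_0)=\frac{at_0}4=C_1Mr\left(\frac a{4C_1M}\right)^q,$$
so it suffices to prove $J\ge\chi_0/50$.

*Case $\varepsilon=0$.* The measure $\pi$ is carried by maximizers of $\psi$, so some maximizer $\zeta$ lies in $\mathbb B'$. Test the maximum for $f_x=u+h$ at $\zeta+t_0v$, and the maximum for $f_y=u-h$ at $\zeta-t_0v$. By (4), $J\ge at_0-\chi_0=3\chi_0$.

*Case $\varepsilon>0$.* Now $\pi$ has density $\rho\propto e^{\psi/\varepsilon}$ on $\Xi$, and $e^{2J/\varepsilon}=\mathbb E_\pi[e^{h/\varepsilon}]\,\mathbb E_\pi[e^{-h/\varepsilon}]$. Add a constant to $h$ so that the two factors are equal. With $\Psi(z):=\cosh z-1\ge0$, we get $e^{J/\varepsilon}-1=\mathbb E_\pi[\Psi(h/\varepsilon)]$.

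Fix $\zeta\in\mathbb B'$ and $0\le t\le r$. By (4), one point $\zeta'\in\{\zeta\pm tv\}$ has $\rho(\zeta')\ge e^{-\chi(t)/\varepsilon}\rho(\zeta)$. Moreover, $|h|\ge at/2$ at $\zeta$ or at $\zeta'$. Therefore
$$\sum_{i=-1}^1\rho(\zeta+itv)\,\Psi\!\left(\frac{h(\zeta+itv)}\varepsilon\right)\ge\rho(\zeta)\,e^{-\chi(t)/\varepsilon}\,\Psi\!\left(\frac{at}{2\varepsilon}\right).$$
Integrating over $\mathbb B'$ gives
$$e^{J/\varepsilon}\ge1+\tfrac16e^{-\chi(t)/\varepsilon}\,\Psi\!\left(\frac{at}{2\varepsilon}\right).\tag{5}$$

If $\chi_0\ge4\varepsilon$, take $t=t_0$. Then (5) gives $e^{J/\varepsilon}\ge e^{\chi_0/\varepsilon}/12$, so $J\ge\chi_0/3$.

Otherwise, choose $t\in[t_0,r]$ with $\chi(t)=4\varepsilon$, which is possible because $\varepsilon\le Mr$. Since $\chi(t)/t^2$ is nonincreasing, $(at)^2\ge64\varepsilon\chi_0$. With $\Psi(z)\ge z^2/2$, (5) gives $e^{J/\varepsilon}\ge1+\frac43e^{-4}\chi_0/\varepsilon$. As $\chi_0/\varepsilon<4$, this implies $J\ge\chi_0/50$. ∎

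We call $x$ *$(\lambda,\eta)$-optimal* for a sample if $\widehat F(f_x,\lambda)\le\widehat V^\star+\eta$.

**Proposition 1** (Near-optimal decisions have close slopes). Let $\lambda\le\lambda_{\max}$ and $\eta>0$. If $x$ and $y$ lie in a common piece and are both $(\lambda,\eta)$-optimal, then
$$\widehat s(f_x-f_y)\le CM\left(\frac{\eta}{Mr}\right)^{1/q}.$$

*Proof.* The left-hand side is at most $2M$, so we may suppose $\eta\le Mr$. Let $u:=(f_x+f_y)/2$ and $\lambda':=\lambda+\eta/\varrho\le7Mr/\varrho$.

Convexity of $\varphi$ gives $\widehat F(u,\lambda)\le\widehat V^\star+\eta$. Convexity of $f$ gives $u\ge f_{(x+y)/2}$, so $\widehat F(u,\lambda')\ge\widehat V^\star$. By (3), the maximizers at $(u,\lambda')$ have mean cost $\bar c\le2\varrho$. Thus at least $3N/4$ of them have cost at most $8\varrho$. At least $N/4$ of these indices also satisfy $s_{\xi_k}(f_x-f_y)\ge\widehat s(f_x-f_y)$.

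By (3) again, $x$ and $y$ are $(\lambda',2\eta)$-optimal. Apply Lemma 2 at the indices just found, and $J\ge0$ at the others:
$$2\eta\ge\frac{\widehat F(f_x,\lambda')+\widehat F(f_y,\lambda')}2-\widehat F(u,\lambda')\ge\frac{Mr}{4C}\left(\frac{\widehat s(f_x-f_y)}M\right)^q.\qquad∎$$

## 3 Generalization of robust solutions

### 3.1 Stability at a fixed multiplier

Identification turns Proposition 1 into a bound on the effect of replacing data points.

**Proposition 2** (Stability). Let $S$ be $(R,\alpha)$-identifying, and let $S'$ differ from $S$ in at most $j$ entries. Let $\lambda\le\lambda_{\max}$ and $\eta>0$. Suppose that $x$ and $y$ lie in a common piece and are $(\lambda,\eta)$-optimal for $S$ and $S'$ respectively. Then
$$\operatorname{osc}(f_x-f_y)\le2\alpha+CMR\left(\frac\eta{Mr}\right)^{1/q}+CMR\left(\frac{Rj}{Nr}\right)^{1/(q-1)}.$$

*Proof.* Let $O:=\operatorname{osc}(f_x-f_y)$. The difference $\widehat F(f_y,\lambda)-\widehat F(f_x,\lambda)$ is at most $\eta$ for $S'$. By (2), it is at most $\eta+jO/N$ for $S$. Both decisions are therefore $(\lambda,2\eta+jO/N)$-optimal for $S$. Identification and Proposition 1 give
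$$O\le\alpha+CMR\left(\frac{2\eta}{Mr}\right)^{1/q}+CMR\left(\frac{jO}{NMr}\right)^{1/q}.$$
If the last term is at most $O/2$, we absorb it on the left. Otherwise $O$ is at most twice that term, and solving for $O$ gives $O\le CMR\,(Rj/(Nr))^{1/(q-1)}$. ∎

### 3.2 Out-of-sample analysis

**Theorem 1.** Let $p>1$ and let Assumptions 1–3 hold. Fix $R,\alpha,\eta\ge0$ and $\delta\in(0,1)$. Set $\ell:=\log(8KN^2/\delta)$ and
$$\mathsf e:=C\left[\alpha+M\Delta\sqrt{\frac\ell N}+MR\left(\frac{R\ell}{Nr}\right)^{1/(q-1)}+MR\left(\frac\eta{Mr}\right)^{1/q}\right],$$
where $C$ depends only on $p$. With probability at least $1-\delta$, if the sample is $(R,\alpha)$-identifying, then every $\widehat x\in\mathcal X$ with $\widehat V(\widehat x)\le\widehat V^\star+\eta$ has the following properties.

1. *Nominal risk.* $L(\widehat x)\le\widehat L(\widehat x)+\mathsf e$, and $L(\widehat x)-\min_{\mathcal X}L\le\mathsf e+3Mr+\eta$.
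2. *Robust risk.* $V(\widehat x)\le\widehat V(\widehat x)+\mathsf e$, and $V(\widehat x)-\min_{\mathcal X}V\le\mathsf e+\eta$.
3. *Exact certificate.* Suppose that $\varepsilon=0$ and that $s_{\xi_k}(f_{\widehat x})\ge\mu>0$ for at least $N/8$ indices $k$. Then every law $\mathbb Q$ on $\Xi$ with $W_c(\mathbb Q,\mathbb P)\le r^{p-1}(r-8p\,\mathsf e/\mu)$ satisfies
$$\mathbb E_{\mathbb Q}[f(\widehat x,\xi)]\le\widehat V(\widehat x).$$

**Corollary 1** (Dimension-free radius). In Theorem 1, let $\alpha=\eta=0$ and suppose that
$$r\ge r_N:=(R+\Delta)\,(\ell/N)^{1/q}.$$
Then $\mathsf e\le CMr_N$. On the event of the theorem, and for an identifying sample, every robust solution has excess risk at most $CMr$ and robust excess risk at most $CMr_N$. Under the conditions of item 3, $L(\widehat x)\le\widehat V^\star$ as soon as $r\ge C(M/\mu)\,r_N$.

*Proof.* Since $r_N\le r\le\Delta$, we have $\ell\le N$, so $\sqrt{\ell/N}\le(\ell/N)^{1/q}$. Since $r\ge R(\ell/N)^{1/q}$, we also have $(R\ell/(Nr))^{1/(q-1)}\le(\ell/N)^{1/q}$. ∎

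The proof of Theorem 1 uses the lemma below. Nearly optimal high-probability bounds for stable algorithms are due to Feldman and Vondrák (2019) and Bousquet et al. (2020). As we recall it, a preprint of Nguyen-Cung and Nguyen (2026) removes their extra factor $\log N$ by an argument on the discrete cube, and we claim no priority for that idea. We need a one-sided version on a subset of the cube, which is proved in Appendix B.

**Lemma 3.** Let $A\subseteq\{\pm1\}^N$ and $a:A\to\mathbb R^N$. Suppose that, whenever $\omega,\omega'\in A$ differ exactly on the index set $I$,
$$\sum_{k\in I}\omega_k\big(a_k(\omega)-a_k(\omega')\big)\le\frac{|I|^2}{20N}.$$
Then $2^{-N}\sum_{\omega\in A}\exp\big(\langle\omega,a(\omega)\rangle-\tfrac12\|a(\omega)\|^2\big)\le2$.

*Proof of Theorem 1.*

*Step 1: a grid of multipliers.* Let $\Lambda:=\{i\lambda_{\max}/N^2:1\le i\le N^2\}$ and $\eta':=\eta+6Mr/N^2$. Let $\widehat\lambda$ be an optimal multiplier for $\widehat x$, and round it up to $\lambda^+\in\Lambda$. By (3),
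$$\widehat F(f_{\widehat x},\lambda^+)\le\widehat V(\widehat x)+6Mr/N^2,\tag{6}$$
so $\widehat x$ is $(\lambda^+,\eta')$-optimal. With the constant $C\ge1$ of Proposition 2, set
$$\Gamma:=CMR\left(\frac{R\ell}{Nr}\right)^{\frac1{q-1}},\qquad b:=2\alpha+CMR\left(\frac{\eta'}{Mr}\right)^{\frac1q}+\Gamma,\qquad e_0:=b+20\Gamma+4B\sqrt{\frac\ell N}.$$
Since $(j/\ell)^{1/(q-1)}\le1+j/\ell$, the bound of Proposition 2 at accuracy $\eta'$ is at most $b+\Gamma j/\ell$. The weighted AM–GM inequality gives $MRN^{-2/q}\le\Gamma+Mr/N$. We can therefore choose the constant in $\mathsf e$ so that
$$\mathsf e\ge e_0+6Mr/N^2+B\sqrt{\ell/N}.$$

*Step 2: symmetrization.* Fix a piece and $\lambda\in\Lambda$. Let $\psi_x$ denote either $f_x$ or $\varphi(f_x,\lambda,\cdot)$. In both cases, its values on $\operatorname{supp}\mathbb P$ lie in an interval of length $B$. Let $\mathcal E$ be the event that $S$ is identifying and that some $(\lambda,\eta')$-optimal $x$ in the piece satisfies
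$$\mathbb E_{\mathbb P}[\psi_x]-\mathbb E_{\widehat{\mathbb P}}[\psi_x]\ge e_0.$$
We claim that $\Pr(\mathcal E)\le3e^{-\ell}$. If $b>B$, the event is empty, so suppose $b\le B$.

Draw a second, independent sample. Define $\mathcal E'$ like $\mathcal E$, with $\mathbb P$ replaced by the empirical law of the second sample and $e_0$ replaced by $e_0-B/\sqrt N$. Both events are projections of compact sets, because the slope is upper semicontinuous in $\xi$. For each $S\in\mathcal E$, Chebyshev's inequality applied to one witness $x$ shows that $\mathcal E'$ has conditional probability at least $3/4$. Hence $\Pr(\mathcal E)\le\frac43\Pr(\mathcal E')$.

*Step 3: application of Lemma 3.* Generate the two samples from $2N$ independent points $\xi_k^{+},\xi_k^{-}$ and uniform signs $\omega$. The first sample is $(\xi_k^{\omega_k})_k$ and the second is $(\xi_k^{-\omega_k})_k$. Condition on the points, and let $A$ be the set of signs for which $\mathcal E'$ occurs. For each $\omega\in A$, choose a witness $x(\omega)$ and put
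$$g_k(\omega):=\psi_{x(\omega)}(\xi_k^-)-\psi_{x(\omega)}(\xi_k^+),\qquad a_k(\omega):=t\left(g_k(\omega)-\frac b2\,\omega_k\right),\qquad t:=\min\left\{\frac\ell{20N\Gamma},\ \frac1B\sqrt{\frac\ell N}\right\}.$$

Let $\omega,\omega'\in A$ differ exactly on $I$. Proposition 2 and (2) give $|g_k(\omega)-g_k(\omega')|\le b+\Gamma|I|/\ell$. For $k\in I$, it follows that
$$\omega_k\big(a_k(\omega)-a_k(\omega')\big)\le\frac{t\Gamma|I|}\ell\le\frac{|I|}{20N}.$$
Thus Lemma 3 applies. Moreover, $|a_k|\le2tB$, so every $\omega\in A$ satisfies
$$\langle\omega,a(\omega)\rangle-\tfrac12\|a(\omega)\|^2\ge tN\left(e_0-\frac B{\sqrt N}-\frac b2-2tB^2\right)\ge tN\left(20\Gamma+B\sqrt{\frac\ell N}\right)\ge\ell.$$
Hence $2^{-N}|A|\le2e^{-\ell}$, which proves the claim.

*Step 4: items 1 and 2.* Fix a minimizer $x^\star$ of $L$, and a minimizer $(x^\circ,\lambda^\circ)$ of $(x,\lambda)\mapsto F(f_x,\lambda)$. By Hoeffding's inequality, each of the bounds
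$$\widehat L(x^\star)\le\min L+B\sqrt{\ell/N},\qquad\widehat F(f_{x^\circ},\lambda^\circ)\le\min V+B\sqrt{\ell/N}\tag{7}$$
fails with probability at most $e^{-\ell}$. There are $2KN^2$ events of type $\mathcal E$. With probability at least $1-\delta$, none of them occurs and (7) holds. If the sample is also identifying, Step 1 gives
$$L(\widehat x)\le\widehat L(\widehat x)+e_0,\qquad V(\widehat x)\le F(f_{\widehat x},\lambda^+)\le\widehat V(\widehat x)+e_0+6Mr/N^2.\tag{8}$$
Lemma 1 gives $\widehat L(\widehat x)\le\widehat L(x^\star)+3Mr+\eta$. Also $\widehat V(\widehat x)\le\widehat F(f_{x^\circ},\lambda^\circ)+\eta$. Together with (7) and (8), these prove items 1 and 2.

*Step 5: item 3.* Let $\lambda'>\widehat\lambda$, and let $\zeta_k$ attain $\varphi(f_{\widehat x},\lambda',\xi_k)$. By (3) and the optimality of $\widehat\lambda$, the mean of the costs $c(\xi_k,\zeta_k)$ is at most $\varrho$. Some index with slope at least $\mu$ therefore has $c(\xi_k,\zeta_k)\le8\varrho$, and so $\|\zeta_k-\xi_k\|\le8r$. A small move of $\zeta_k$ in the direction of the slope cannot improve the maximum. Hence
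$$\mu\le p\lambda'\|\zeta_k-\xi_k\|^{p-1}\le8p\lambda'r^{p-1}.$$
Letting $\lambda'\downarrow\widehat\lambda$ gives $\lambda^+\ge\widehat\lambda\ge\mu/(8pr^{p-1})$. For $\mathbb Q$ as in the statement, we thus have $\lambda^+(\varrho-W_c(\mathbb Q,\mathbb P))\ge\mathsf e$. Weak duality and (8) give
$$\mathbb E_{\mathbb Q}[f_{\widehat x}]\le F(f_{\widehat x},\lambda^+)-\lambda^+\big(\varrho-W_c(\mathbb Q,\mathbb P)\big)\le\widehat V(\widehat x).\qquad∎$$

**Remark 1** (Inexact solvers). The bound on $\mathsf e$ in Corollary 1 still holds for $\eta\le Mr\ell/N$. Theorem 1 thus applies to the output of any method that reaches this accuracy.

**Remark 2** (Partial identification). In Example 1, suppose that $k$ coordinates of $x$ carry no uncertain cost. Cover each piece by $(CN)^k$ convex subsets on which these coordinates vary by at most $\operatorname{diam}(\mathcal X)/N$ in norm. Theorem 1 applies with $\alpha=2G\operatorname{diam}(\mathcal X)/N$, and $\ell$ increases by $k\log(CN)$. Only the unidentified directions are counted.

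## 4 Sharpness and comparison with ERM

In this section $\varepsilon=0$. We allow $p=1$, with the convention $q=\infty$. A *reweighting model* minimizes $\max_{w\in\mathcal W}\sum_kw_kf(x,\xi_k)$, where $\mathcal W$ is a closed set of probability vectors containing the uniform one. This includes ERM, empirical conditional value-at-risk, and all divergence balls supported on the data, of any size.

**Theorem 2.** There is a universal constant $c_0>0$ with the following property. Let $p\ge1$, $N\ge100$ and $R\ge6$, and set $r^\star:=\min\{1,RN^{-1/q}\}$. There is an instance satisfying Assumptions 1 and 2, with $K=2$, $M=4$, $\Delta=45$ and $\beta=0$, such that with probability at least $0.9$ the following hold for all $r\in(0,1/17]$.

1. The sample is $(R,0)$-identifying, and the loss of every decision has slope at least $2$ at $N/8$ or more data points.
2. Every WDRO solution $\widehat x$ satisfies
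$$L(\widehat x)-\widehat L(\widehat x)\ge c_0\min\left\{1,\ R\left(\frac R{Nr}\right)^{1/(q-1)}\right\}.$$
If $r<c_0r^\star/4$, then $L(\widehat x)>\widehat V^\star$.
3. Every WDRO solution has excess risk at least $c_0r^\star$.
4. Every solution of every reweighting model has excess risk at least $c_0$. Its risk exceeds the optimal value of that model by at least $c_0$.
5. If $r<c_0/4$, some decision $x$ has $L(x)>\widehat V(x)$.

Items 2 and 3 match the dependence on $R$ and $N$ in Theorem 1 and Corollary 1, up to the logarithm. They hold for all the stated radii at once, so tuning the radius on data does not help. Taking $R\ge N^{1/q}$ shows that identification cannot be dropped, and taking $p=1$ shows that order one must be excluded.

For $R=6$ and $p\ge2$, Corollary 1 gives WDRO an excess risk $O(\sqrt{\log N/N})$ and a valid certificate on this instance, while ERM has neither. By item 5, no certificate that is uniform over decisions could prove this.

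The instance belongs to the line of overfitting examples of Shalev-Shwartz et al. (2009), Feldman (2016) and Burla and Livni (2026). We need a family in which an empirical gain of order $1/N$ already forces a constant true loss. It is built in Appendix A.

**Lemma 4.** Let $m\ge N\ge4$. There are convex, positively homogeneous, $2$-Lipschitz functions $g_1,\dots,g_m$ on some $\mathbb R^n$ with the following properties. For any $N$-element set $I\subseteq\{1,\dots,m\}$, write $\widehat g:=\frac1N\sum_{i\in I}g_i$ and $\bar g:=\frac1m\sum_{i=1}^mg_i$.

- (a) Some $z^I$ with $\|z^I\|\le1$ satisfies $g_i(z^I)=-1/(6N)$ for all $i\in I$.
- (b) If $\|z\|\le1$ and $\widehat g(z)\le0$, then $\bar g(z)\ge\frac N4|\widehat g(z)|-2\sqrt{N/m}$.

*Proof of Theorem 2.*

*The instance.* Let $m$ be a multiple of $4$ with $N^2/m\le0.01$ and $2\sqrt{N/m}\le1/(600N)$. Set $\kappa:=6/R\le1$. Decisions are pairs $x=(z,y)$ with $\|z\|\le1$ and $y\in\{0,1\}$. Let $\Xi$ be the union of the balls $\mathbb B(30e_i,1)$, $1\le i\le m$, in dimension $d=\max\{m,n+1\}$. These balls are at mutual distance at least $40$. Let $\mathbb P$ be uniform on their centers. On the $i$-th ball, define
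$$f(x,30e_i+w):=g_i(z)-\frac{r^\star y}8+\langle\Phi_i(x),w\rangle.$$
The vector $\Phi_i(x)\in\mathbb R^{n+1}\subseteq\mathbb R^d$ is $(\kappa z,\,2+y)$ if $p\ge2$. If $p<2$, it is $(0,\,2+y)$ for $i\le m/4$ and $(\kappa z,\,0)$ for $i>m/4$. Since $|g_i(z)|\le2$ and $\|\Phi_i\|\le4$, Assumptions 1 and 2 hold with $H=\mathbb R^d$.

By Hoeffding's inequality and the choice of $m$, with probability at least $0.9$ the sampled indices are distinct and the fraction $\theta$ of them with $i\le m/4$ lies in $[1/8,1/2]$. We work on this event, and let $I$ be the set of sampled indices.

For two decisions $x,x'$ with the same $y$, the function $f_x-f_{x'}$ has oscillation at most $6\|z-z'\|$. Its slope is $\kappa\|z-z'\|$ at half of the data points or more. Also, $f_x$ has slope at least $2$ at each center with $i\le m/4$. This proves item 1.

*The robust objective.* Let $\Omega(z,y)$ be the $L^{p/(p-1)}$ norm of $i\mapsto\|\Phi_i(x)\|$ under the uniform law on $I$. Explicitly,
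$$\Omega=\begin{cases}\big((2+y)^2+\kappa^2\|z\|^2\big)^{1/2}&\text{if }p\ge2,\\ \big(\theta(2+y)^q+(1-\theta)\kappa^q\|z\|^q\big)^{1/q}&\text{if }1<p<2,\\ 2+y&\text{if }p=1.\end{cases}$$
In all cases $1/4\le\Omega\le4$. We claim that
$$\widehat V(x)=\widehat g(z)-r^\star y/8+r\,\Omega(z,y).\tag{9}$$

For the upper bound, take $\lambda=\Omega/(pr^{p-1})$. A move to another ball gains at most $8$ and costs at least $40^p\lambda\ge10$, so it is never optimal. Maximizing $\langle\Phi_i,w\rangle-\lambda\|w\|^p$ over all $w$, averaging, and adding $\lambda\varrho$ gives $r\Omega$.

For the lower bound, use displacements of mean cost $\varrho$ that attain equality in Hölder's inequality. They can be taken equal within each of the two groups $i\le m/4$ and $i>m/4$. Each group has at least $N/8$ points, so the displacements have norm at most $8r\le1$ and stay in $\Xi$. This proves (9).

We also have
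$$0\le\Omega(z,y)-\Omega(0,y)\le8(\kappa\|z\|)^q,\qquad\Omega(z,1)-\Omega(z,0)\ge1/8,\tag{10}$$
where the first difference vanishes if $p=1$. The first bound follows from the concavity of $t\mapsto t^{1/q}$. The second is immediate for $p=1$ and $p\ge2$. For $1<p<2$, it follows from $\partial_y\Omega=\theta((2+y)/\Omega)^{q-1}\ge\theta$.

*Items 2 and 3.* Let $\widehat x=(\widehat z,\widehat y)$ minimize (9). Set $t:=\min\{1,(96Nr\kappa^q)^{-1/(q-1)}\}$, or $t:=1$ if $p=1$. Note that $t\ge1/(6N)$. Comparing $\widehat x$ with $(tz^I,\widehat y)$ and using (10),
$$\widehat g(\widehat z)\le-\frac t{6N}+\frac t{12N}=-\frac t{12N}.$$
Lemma 4(b) now gives
$$\bar g(\widehat z)\ge\frac t{48}-\frac1{600N}\ge\frac t{96}\ge c_0T(r),\qquad T(r):=\min\left\{1,R\left(\frac R{Nr}\right)^{1/(q-1)}\right\}.$$
Since $L(z,y)=\bar g(z)-r^\star y/8$ and $\bar g(0)=0$, both $L(\widehat x)-\widehat L(\widehat x)$ and the excess risk are at least $c_0T(r)$.

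If $r\le r^\star$, then $T(r)\ge r^\star$. Together with $\widehat V\le\widehat L+4r$, this proves item 2, and item 3 for these radii. If $r>r^\star$, then (9) and (10) force $\widehat y=0$, so the excess risk is at least $r^\star/8$.

*Items 4 and 5.* Let $(z,y)$ solve a reweighting model. Comparison with $(z^I,y)$ gives
$$\widehat g(z)\le\max_{w\in\mathcal W}\sum_{i\in I}w_ig_i(z)\le-\frac1{6N}.$$
By Lemma 4(b), $\bar g(z)\ge1/48$, which proves item 4. For the same decision, $L-\widehat V\ge1/48-4r$, which proves item 5. ∎

## 5 Conclusion

For identifiable convex losses and orders $p>1$, Wasserstein robustness prevents overfitting even when the empirical risk is not uniformly accurate. The required radius depends on how well scenario slopes distinguish decisions and on the number of convex pieces. Under our assumptions, its exponent in $N$ is exactly $\min\{1/2,1-1/p\}$.

Some limits should be kept in mind. The constants $M$, $R$ and $\Delta$ may grow with the size of a given application. The separation from ERM is a worst-case statement in very high dimension. For $p<2$, the lower bound uses the freedom in Definition 1 to leave some data points uninformative. We do not know whether the term $\log N$ in $\ell$, which comes from the grid of multipliers, is necessary.

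## References

- W. Azizian, F. Iutzeler, J. Malick (2023a). Regularization for Wasserstein distributionally robust optimization. *ESAIM: COCV*.
- W. Azizian, F. Iutzeler, J. Malick (2023b). Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076.
- J. Blanchet, K. Murthy (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*.
- J. Blanchet, K. Murthy, F. Zhang (2022). Optimal transport based distributionally robust optimization: structural properties and iterative schemes. arXiv:1810.02403.
- O. Bousquet, A. Elisseeff (2002). Stability and generalization. *JMLR*.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- T. Burla, R. Livni (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
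- D. Carmon, R. Livni, A. Yehudayoff (2024). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
- H. Cheng, Y. Zheng, M. Molinaro, A. Basu (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. arXiv:1608.04414.
- V. Feldman, J. Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- R. Gao (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. arXiv:2009.04382.
- R. Gao, X. Chen, A. Kleywegt (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research*.
- H. Lam, T. Wang (2026). Achieving first-order statistical improvements in data-driven optimization: from no-free-lunch to amplified decision perturbation. arXiv:2608.04312.
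- T. Le, J. Malick (2025). Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.
- P. Mohajerin Esfahani, D. Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*.
- T. Nguyen-Cung, B. T. Nguyen (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. Preprint, cited from memory; no proof here relies on it.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan (2009). Stochastic convex optimization. *COLT*.
- H. Villuendas, M. Besançon, J. Malick (2026). First-order methods for Wasserstein distributionally robust constrained optimization. arXiv:2607.11460.
- J. Wang, R. Gao, Y. Xie (2021). Sinkhorn distributionally robust optimization. arXiv:2109.11926.
- Q. Wu, J. Y.-M. Li, T. Mao (2022). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.
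- Y. Zeng, H. Lam (2022). Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. *NeurIPS*.

## A Construction of the hard losses

*Proof of Lemma 4.* Let $J:=\lfloor N/2\rfloor$. The coordinates of $z$ are indexed by the sets $T\subseteq\{1,\dots,m\}$ with $|T|\le J$. Set
$$a_0:=1,\qquad a_j:=\binom Nj^{-1/2}(jN)^{-1/4}\quad(1\le j\le J).$$
For $0\le j<J$, the ratio $\gamma_j:=a_{j+1}/a_j$ is at most $1$. Define
$$A_iz:=\big(z_{T\cup\{i\}}-\gamma_{|T|}\,z_T\big)_{T\not\ni i,\ |T|<J},\qquad g_i(z):=\|A_iz\|-\frac{z_\emptyset}{3N}.$$
The pairs $\{T,T\cup\{i\}\}$ are disjoint, so $\|A_i\|\le\sqrt2$. Hence $g_i$ is convex, positively homogeneous and $2$-Lipschitz.

(a) Let $z^I_T:=a_{|T|}/2$ if $T\subseteq I$, and $z^I_T:=0$ otherwise. Then $A_iz^I=0$ for $i\in I$, and
$$\|z^I\|^2=\frac14\Big(1+\sum_{j=1}^J(jN)^{-1/2}\Big)\le1.$$

(b) The hypothesis $\widehat g(z)\le0$ gives
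$$\frac1N\sum_{i\in I}\|A_iz\|\le\frac{z_\emptyset}{3N},\qquad z_\emptyset\ge3N|\widehat g(z)|.\tag{11}$$
Put $\rho_j:=\binom{N-1}ja_{j+1}^2=\sqrt{j+1}\,N^{-3/2}$. Since $N/3\le J\le N/2$, comparison with integrals gives
$$\sum_{j<J}\rho_j^{-1}\le\Big(\frac{3N}2\Big)^2,\qquad\sum_{j<J}\rho_j\ge\frac19.\tag{12}$$

Let $\bar z_j$ be the average of $z_T/a_j$ over the $j$-element subsets $T$ of $I$. For $i\in I$, let $d_{ij}$ be the average of $z_{T\cup\{i\}}/a_{j+1}-z_T/a_j$ over the $j$-element subsets $T$ of $I\setminus\{i\}$. Then $\frac1N\sum_{i\in I}d_{ij}=\bar z_{j+1}-\bar z_j$.

By Cauchy–Schwarz, $\|A_iz\|^2\ge\sum_{j<J}\rho_jd_{ij}^2$. A second application, with (12), gives $\sum_{j<J}|d_{ij}|\le\frac{3N}2\|A_iz\|$. Averaging over $i\in I$ and using (11), we obtain $\sum_{j<J}|\bar z_{j+1}-\bar z_j|\le z_\emptyset/2$. Since $\bar z_0=z_\emptyset$, every $\bar z_j$ is at least $z_\emptyset/2$.

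Let $Dz:=(\gamma_{|T|}z_T)_{|T|<J}$. Keeping only subsets of $I$,
$$\|Dz\|^2\ge\sum_{j<J}\binom Nja_{j+1}^2\,\bar z_j^2\ge\frac{z_\emptyset^2}4\sum_{j<J}\rho_j\ge\frac{z_\emptyset^2}{36}.$$
Let $z^{(i)}:=(z_T)_{T\ni i}$. The triangle inequality gives $\|A_iz\|\ge\|Dz\|-2\|z^{(i)}\|$ for every $i\le m$. Each $T$ has at most $N$ elements, so $\sum_{i\le m}\|z^{(i)}\|^2\le N$. Therefore
$$\bar g(z)\ge\frac{z_\emptyset}6-\frac{z_\emptyset}{3N}-2\sqrt{\frac Nm}\ge\frac{z_\emptyset}{12}-2\sqrt{\frac Nm},$$
and (11) finishes the proof. ∎

## B Supporting lemma

*Proof of Lemma 3.* Let $U_1,\dots,U_N$ be independent, with the symmetric logistic distribution function $\Theta(u):=e^u/(2\cosh u)$. For $\omega\in A$, define the margins
$$m_k(\omega):=\omega_k\big(a_k(\omega)+U_k\big).$$
Let $\mathcal E_\omega$ be the event that, for every $j$, the $j$-th smallest margin exceeds $j/(20N)$.

These events are pairwise disjoint. Suppose that $\mathcal E_\omega$ and $\mathcal E_{\omega'}$ both occur, where $\omega$ and $\omega'$ differ exactly on $I\ne\emptyset$. The variables $U_k$ cancel on $I$, so
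$$\sum_{k\in I}\omega_k\big(a_k(\omega)-a_k(\omega')\big)=\sum_{k\in I}\big(m_k(\omega)+m_k(\omega')\big)>2\sum_{j=1}^{|I|}\frac j{20N}>\frac{|I|^2}{20N}.$$
This contradicts the hypothesis.

Now fix $\omega$ and write $a=a(\omega)$. The probability that all margins are positive is
$$\prod_k\Theta(\omega_ka_k)=\frac{2^{-N}e^{\langle\omega,a\rangle}}{\prod_k\cosh a_k}\ge2^{-N}e^{\langle\omega,a\rangle-\|a\|^2/2}.$$
Conditionally on this event, the margins remain independent. Since $(\log\Theta)'\le2$, each margin is at most $u\geq 0$ with conditional probability at most $1-e^{-2u}\le2u$. The conditional probability that $\mathcal E_\omega$ fails is thus at most
$$\sum_{j=1}^N\binom Nj\left(\frac j{10N}\right)^j\le\sum_{j\ge1}\left(\frac e{10}\right)^j<\frac12.$$
Hence $\Pr(\mathcal E_\omega)\ge\frac12\,2^{-N}e^{\langle\omega,a\rangle-\|a\|^2/2}$. These probabilities sum to at most $1$, which proves the lemma. ∎
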